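# Minimax rates for finite-state structural nested models in continuous time under administrative censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lok [*Ann. Statist.* **36** (2008) 1464–1507] obtained root-$n$ estimators for structural nested models in continuous time when outcomes are not censored. This article determines how much of that survives when follow-up ends at a fixed time. We consider accelerated failure time models in which treatment and covariates move on a finite diagram with bounded intensities. The treatment intensities are known and bounded away from zero, and the effect of the time-varying treatment is known. The targets are counterfactual survival at a time $u$ and the effect of a randomized baseline treatment, when the median survival times may be as late as $u$. For all but finitely many $u$, the minimax rate is $n^{-\gamma+o(1)}$, where $\gamma$ is determined by a bidding game on the diagram. The exponents that occur are exactly the algebraic numbers in $[0,1/2]$. One diagram with four states has $\gamma=\sqrt2-1$. One with three states allows consistent estimation, but at no polynomial rate. For one with two states we find the time at which root-$n$ estimation ends.

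*Key words:* artificial censoring, bidding games, causality in continuous time, minimax lower bounds.

## 1. Introduction

Most survival studies close while some patients are still alive. Structural nested failure time models [Robins (1992, 1998)] convert an observed survival time into one that mimics survival without treatment. The closing date is converted too, and then depends on the patient's history. Thus censoring that is harmless in calendar time becomes informative in counterfactual time.

Lok (2008) gave these models a counting process foundation in continuous time and proved that the resulting estimators are consistent and asymptotically normal. Her theorems assume that there is no censoring, and her Section 12 raises the extension to censored outcomes.

The usual remedy is artificial censoring, which discards everything after the earliest converted closing date that any history could produce [Robins and Tsiatis (1991), Robins (1998), Lok (2007)]. Its cost is discussed by Joffe, Yang and Feldman (2012) and Vansteelandt and Joffe (2014). Yang, Pieper and Cools (2020) avoid it by weighting. They need the probability of remaining uncensored to be bounded away from zero over the support of the survival time, which fails at a fixed closing date. Latimer, Abrams and Siebert (2019) study by simulation whether weighting can recover the discarded information. We know of no earlier result on the best rate at which this information can be recovered.

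This article finds that rate for every finite diagram of treatment and covariate transitions, in the model of Section 3. Up to a factor $n^{o(1)}$ it is a power of $n$, with an exponent that does not depend on the intensities (Theorem 6.2). Every algebraic number in $[0,1/2]$ is such an exponent (Theorem 7.1). Sections 8 and 9 give finer results for two small diagrams. The lower bounds hold with no unmeasured confounding, rank preservation, and known treatment intensities that are bounded above and below. So these conditions do not suffice to extend root-$n$ estimation to administrative censoring. The matching upper bounds treat the treatment intensities and the effect of the time-varying treatment as known.

Several ideas come from elsewhere. Weighting by a change of treatment intensity is developed in Røysland (2011), and slow rates caused by extreme weights are studied by Khan and Tamer (2010). Games in which players bid for the next move are due to Lazarus et al. (1999). Avni, Henzinger and Ibsen-Jensen (2018) exhibit irrational thresholds in such games and relate them to games with biased random turns. Our game has a different payment rule and a minimum bid. We handle the minimum bid with the semialgebraic method of Bewley and Kohlberg (1976) and the slowly changing parameter of Mertens and Neyman (1981).

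## 2. Setting and notation

A *diagram* is a finite directed graph with an initial state $z_0$. Each edge is either a *treatment edge* or a *covariate edge*. Loops and parallel edges are allowed. A patient's state at time $t\in[0,\tau]$ is $Z(t)$, and the history $\overline Z_t$ records the edges taken until $t$ and their times.

Treatment edges are the decisions counted by the process $N$ of Lok (2008). Covariate edges are all other events, such as a change in an effect modifier or a clinical event that triggers treatment by protocol.

In addition, a baseline treatment $B\in\{0,1\}$ is assigned by a fair coin at time $0$. The survival time is $Y$. For $n$ independent patients we observe
$$B,\qquad Y\wedge\tau,\qquad 1_{\{Y\le\tau\}},\qquad \overline Z_{Y\wedge\tau}.$$
For convenience we let $Z$ run on, unobserved, from death until $\tau$. We write $P_n$ for the empirical measure. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

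## 3. The model for treatment effect

Each state $z$ has a known *speed* $r(z)>0$. While the patient is alive, the infinitesimal shift-function is
$$D_\psi(y,t;\overline Z_t)=1-e^{\psi B}r(Z(t)),$$
as in Examples 5.1 and 5.2 of Lok (2008). We read $r=1$ after $\tau$. The variable $X(0)$ that mimics the untreated survival time $Y^{(0)}$ is then
$$U=e^{\psi B}V,\qquad\text{where } V=\int_0^Y r(Z(t))\,dt .$$
Put $C=\int_0^\tau r(Z(t))\,dt$. Then $Y\le\tau$ if and only if $V\le C$, and in that case $V$ is observed.

**Assumption 3.1** (No unmeasured confounding). $U$ is independent of $B$. Given $(B,U)$, each treatment edge $e$ leaving the current state has intensity $\lambda_e(t)$. This is a known left-continuous process, determined by $\overline Z_{t-}$ and bounded away from $0$ and $\infty$.

**Assumption 3.2** (Bounded covariate intensities). Given $(B,U)$, each covariate edge has an intensity of at most $\mu$, a positive constant. It may depend in any way on $B$, $U$ and the past.

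For the time-varying treatment, Assumption 3.1 is the conclusion of Theorem 9.2 of Lok (2008), so it does not require rank preservation. Conversely, under Assumption 3.1 the rank-preserving choice $Y^{(t)}=X(t)$ satisfies her Assumptions 4.1–4.3 and 8.4.

Let $F_j$ be the distribution function of $V$ given $B=j$, and fix $0<v_0<u$.

**Assumption 3.3** (Location). $F_j(v_0)\le 1/4$ and $F_j(u)\ge1/2$ for $j=0,1$.

Let $\mathcal P$ be the set of laws that satisfy these three assumptions for some $\psi$. The target $\theta$ is either $\psi$ or $F_0(u)=P(Y^{(0)}\le u)$, and all results hold for both. The minimax risk is
$$R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P|\hat\theta-\theta|.$$

Throughout we suppose that $u/\tau$ is not one of the speeds. A state is *fast* if $r(z)>u/\tau$ and *slow* otherwise. Artificial censoring uses only $V\wedge\tau\min_z r(z)$, so it reaches $u$ only if all states are fast.

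**Example 3.4** (Prophylaxis). A patient starts untreated in state $0$, with $r(0)=1$. An infection triggers prophylaxis, which is a covariate edge $0\to1$. Prophylaxis prolongs life, so $r(1)<1$. The doctor may discontinue it, which is a treatment edge $1\to0$. If $\tau r(1)<u<\tau$, then state $0$ is fast and state $1$ is slow.

## 4. Upper and lower bounds by reweighting

We use two standard facts [Andersen et al. (1993), Section II.7]. If the edges have intensities $\alpha_e$, a path with edges $e_i$ at times $t_i$ has density
$$\prod_i\alpha_{e_i}(t_i)\,\exp\Big(-\sum_e\int_0^\tau\alpha_e(t)\,dt\Big).\tag{1}$$
Under an absolutely continuous change of measure, the intensity of an edge is multiplied by the factor by which the density process would jump if that edge were taken.

A *treatment reweighting* replaces the $\lambda_e$ by other intensities determined by $\overline Z_{t-}$, under which there are finitely many jumps. It turns each $P\in\mathcal P$ into a law $Q$ with the same distribution of $(B,U)$ and the same covariate intensities. By (1), the density process $W_t$ of $Q$ with respect to $P$ is a known function of $\overline Z_t$.

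**Lemma 4.1.** *Suppose that a treatment reweighting satisfies $Q(C<u)\le\alpha$ and $E_QW_\tau\le A$ for every $P\in\mathcal P$. Then $R_n\le c(\alpha+\sqrt{A/n})$.*

**Proof.** For $v\le u$ put
$$\hat F_j(v)=2P_n\big[1_{\{B=j,\;Y\le\tau,\;V\le v\}}W_{Y\wedge\tau}\big].$$
Since $Y\wedge\tau$ is a stopping time for $\sigma(B,U,\overline Z_t)$, the mean of $\hat F_j(v)$ is $2Q(B=j,V\le v\wedge C)$. This is within $2\alpha$ of $F_j(v)$. The variance is at most $4E_PW_\tau^2/n=4E_QW_\tau/n$. This settles the target $F_0(u)$.

By Assumption 3.3,
$$H_j=\int_0^u(1/2-F_j(v))^+dv=\int_0^\infty(1/2-F_j(v))^+dv$$
lies in $[v_0/4,u/2]$. By scaling, $\psi=\log(H_0/H_1)$. Insert $\hat F_j$ in the first integral and truncate the result to $[v_0/4,u/2]$. The logarithm is Lipschitz on that interval, so the bound follows for $\psi$. ∎

Without censoring $V$ is always observed, and the same argument with weight $1$ gives the rate $n^{-1/2}$.

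For lower bounds we reweight the other edges. Fix $\mu_0\in(0,\mu)$ and $u_0\in(0,u)$. Let $P_0$ be the law of the path with treatment intensities $\lambda_e$ and constant covariate intensities $\mu_0$. A *covariate reweighting* is a law $Q\ll P_0$ of the path with the same treatment intensities. Its density process $\Lambda_t$ does not jump at treatment edges.

**Lemma 4.2.** *There are $c$ and $n_0$ such that the following holds for $n\ge n_0$. If a covariate reweighting satisfies $\Lambda_\tau\le A_1$ and $E_Q[\Lambda_\tau1_{\{C\ge u_0\}}]\le A_2$, then*
$$R_n\ge c(\log n)^{-2}\min\{A_1^{-1},(nA_2)^{-1/2}\}.$$
*Moreover, $R_n\ge cn^{-1/2}$ for every diagram.*

**Proof.** For a small constant $c_1$, put
$$\rho=c_1\min\{A_1^{-1},(nA_2)^{-1/2}\},\qquad M=(\log n)^2,\qquad \eta=\rho/(2M).$$
Note that $A_1\ge1$. Let $\zeta$ have density $e^{-|\zeta|}/2$, and let $f_0$ and $f_1$ be the densities of $ue^{\zeta/M}$ and $ue^{\zeta/M-\eta}$. Then $h=f_1/f_0-1$ satisfies $|h|\le e^{M\eta}-1\le\rho$. For large $n$ both densities satisfy Assumption 3.3, and both give mass $o(1/n)$ to $(0,u_0]$.

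We compare two laws. Under the first, $\psi=0$ and $U\sim f_0$, and the path has law $P_0$ independently of $(B,U)$.

Under the second, $\psi=-\eta$. Given $B=1$, the pair $(V,\overline Z_\tau)$ has the same distribution as under the first law. Given $B=0$, it has density
$$f_0(v)\{1+h(v)\Lambda_\tau\}$$
with respect to $dv\times P_0$. Since $E_{P_0}\Lambda_\tau=1$, we have $U\sim f_1$ in both arms.

We check that the second law is in $\mathcal P$. Given $B=0$ and $U=v$, the path has density process $(1+h(v)\Lambda_t)/(1+h(v))$ with respect to $P_0$. This process does not jump at treatment edges, so Assumption 3.1 holds. Since $|h\Lambda_t|\le c_1$, the covariate intensities are at most $\mu_0(1+c_1)/(1-c_1)$. This is below $\mu$ for small $c_1$.

Now give the statistician more data: $B$, the whole path, and in addition $V$ if $C\ge u_0$ and $V\wedge u_0$ otherwise. These determine the actual observations. Bound $(\sqrt p-\sqrt q)^2$ by $(p-q)^2/p$ on $\{C\ge u_0\}$ and by $|p-q|$ elsewhere. The squared Hellinger distance for one patient is then at most
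$$\rho^2E_{P_0}[\Lambda_\tau^21_{\{C\ge u_0\}}]+2\int_0^{u_0}|f_1-f_0|\le\frac{c_1^2+o(1)}n .$$
So the total variation distance for $n$ patients is at most $1/2$. The two values of $\psi$ differ by $\eta$, and those of $F_0(u)$ by $(1-e^{-M\eta})/2\ge\eta$. Le Cam's two-point bound [Tsybakov (2009), Chapter 2] gives $R_n\ge c\eta$.

For the last statement take $\Lambda\equiv1$, $M$ a large constant and $\rho=c_1n^{-1/2}$. The squared Hellinger distance is then at most $\rho^2$, even if $V$ is always revealed. ∎

## 5. Bidding for the next transition

Forcing a transition to happen within time $e^{-\beta}$ multiplies a weight by about $e^\beta$. A competing transition comes first with probability about $e^{-\beta}$. We treat $\beta$ as a bid, paid by the owner of whichever transition takes place.

There are two players. The *doctor* owns the treatment edges and *nature* owns the covariate edges. Fix a minimum bid $\ell>0$. A *plan* for one player looks at the edges taken so far and does one of three things:

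- it *pushes* one of the player's own edges out of the current state, with a bid $\beta\ge\ell$;
- it *waits*, with bid $\ell$;
- it *stops*.

Unless the plan stops, the next edge can be the pushed edge, if there is one, or any edge of the opponent. Every finite walk $\pi$ from $z_0$ obtained in this way is called a *play*. Let $\operatorname{doc}(\pi)$ be the sum of the bids at the steps of $\pi$ along treatment edges, and $\operatorname{nat}(\pi)$ the sum at the steps along covariate edges.

**Lemma 5.1.** *There are constants $c_0,c,n_0$, depending only on the model, with the following property. Let $n\ge n_0$, and consider a plan whose plays have at most $k$ edges, where $(k+1)e^{-\ell}\le c_0$. Put $\Xi=\exp\{c(k+e^\ell)\}$.*

(a) *Suppose that it is a plan for the doctor that never waits in a slow state. If $\operatorname{nat}\ge I_*$ for all stopped plays and $\operatorname{doc}-\operatorname{nat}\le J_*$ for all plays, then*
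$$R_n\le\Xi\,\{e^{-I_*}+(e^{J_*}/n)^{1/2}\}.$$

(b) *Suppose that it is a plan for nature that never waits in a fast state. If $\operatorname{nat}\le I_*$ for all plays and $\operatorname{doc}-\operatorname{nat}\ge J_*$ for all stopped plays, then*
$$R_n\ge\Xi^{-1}(\log n)^{-2}\min\{e^{-I_*},(e^{J_*}/n)^{1/2}\}.$$

**Proof.** The plan defines a reweighting $Q$ of the player's own edges, starting from $P\in\mathcal P$ in (a) and from $P_0$ in (b). Until the plan stops, all own edges are switched off except the pushed one. That edge is scheduled at a uniformly distributed time within $e^{-\beta}$ of entering the state. It is taken unless an edge of the opponent comes first. After a stop the original intensities apply.

Let $\Pi$ be the play realized by time $\tau$. Write $\operatorname{own}$ and $\operatorname{opp}$ for the sums of bids at the player's steps and the opponent's steps. We allow the constant in $\Xi$ to grow from line to line.

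By (1), an own step with bid $\beta$ contributes a factor of at most $ce^\beta$ to the density of $Q$. All other factors together are at most $e^{c\tau}$. Hence
$$\text{the density of } Q \text{ is at most } \Xi e^{\operatorname{own}(\pi)}\text{ on }\{\Pi=\pi\}.\tag{2}$$

We also have
$$Q(\Pi=\pi)\le\Xi e^{-\operatorname{opp}(\pi)}.\tag{3}$$
To see this, let $t_i$ be the sojourn times that precede the steps of $\pi$. On $\{\Pi=\pi\}$ their sum is at most $\tau$, so $1\le\exp(\tau e^\ell)\prod_i\exp(-e^\ell t_i)$. Take expectations, conditioning successively on the past. An own step contributes at most $1$. The opponent's intensities are bounded, so an opponent's step contributes at most $ce^{-\beta}$ during a push. During a wait it contributes at most $c\int_0^\infty\exp(-e^\ell t)\,dt=ce^{-\ell}$. This proves (3). There are at most $e^{ck}$ plays, so summing over plays only changes the constant in $\Xi$.

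In (a), if $\Pi$ is not stopped, the time spent in slow states is at most $(k+1)e^{-\ell}\le c_0$. For small $c_0$ this implies $C>u$. So (2) and (3) give $Q(C<u)\le\Xi e^{-I_*}$ and $E_QW_\tau\le\Xi e^{J_*}$. Apply Lemma 4.1.

In (b), choose $u_0<u$ such that $u_0/\tau$ exceeds all slow speeds. If $\Pi$ is not stopped, the time spent in fast states is at most $c_0$. For small $c_0$ this implies $C<u_0$. So (2) and (3) give $\Lambda_\tau\le\Xi e^{I_*}$ and $E_Q[\Lambda_\tau1_{\{C\ge u_0\}}]\le\Xi e^{-J_*}$. Apply Lemma 4.2. ∎

Both parts describe the same game. Nature pays its bids to the doctor, while the doctor's bids leave the game. The doctor wants to rest in a fast state, and nature in a slow one.

## 6. The minimax rate

The following equations describe the share $s_z$ of the total capital that nature needs in state $z$, when the minimum bid is a fraction $\delta\in(0,1/2)$ of that capital. For a vector $(s_z)$ with entries in $[0,1]$, put
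$$p_z=\max\{s_w: z\to w\text{ is a treatment edge}\},\qquad q_z=\min\{s_w: z\to w\text{ is a covariate edge}\},$$
with $\max\emptyset=0$ and $\min\emptyset=1$. The *threshold equations* are
$$b_z=\max\Big\{\delta,\frac{p_z-q_z}{1+p_z}\Big\},\qquad s_z=\begin{cases}p_z(1-b_z),&z\text{ slow},\\ \min\{1,q_z+b_z\},&z\text{ fast}.\end{cases}\tag{4}$$
Every solution satisfies
$$p_z(1-b_z)\le s_z\le q_z+b_z.\tag{5}$$
Call $z$ *contested* if $(p_z-q_z)/(1+p_z)\ge\delta$. At a contested state both inequalities in (5) are equalities, and there are outgoing edges of both kinds. At any other state $b_z=\delta$.

**Lemma 6.1.** *The equations (4) have exactly one solution $(s_z(\delta))$. Each $s_z(\delta)$ is monotone for small $\delta$, and its limit $s_z(0+)$ is an algebraic number.*

The proof is in the Appendix. Put $s_*=s_{z_0}(0+)$. We call
$$\gamma=\frac{s_*}{1+s_*}$$
the *exponent* of the diagram. It depends only on the diagram and on which states are fast.

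**Theorem 6.2** (Minimax rate). *In the model of Section 3, for every diagram,*
$$R_n=n^{-\gamma+o(1)}.$$

**Proof.** Put $L=\log n/(1+s_*)$ and $e^\ell=\log n/\sqrt{\log\log n}$. Fix a small $\varepsilon>0$. For an initial share $x_0$, the capitals of nature and the doctor after a play $\pi$ are
$$I=x_0L-\operatorname{nat}(\pi),\qquad J=(1-x_0)L+\operatorname{nat}(\pi)-\operatorname{doc}(\pi).$$
Put $m=I+J$, $x=I/m$ and $\delta=\ell/m$.

In both plans below, the bid in state $z$ is $b_zm$, with $b_z$ taken from the solution of (4) at the current $\delta$. This bid is at least $\ell$, and it equals $\ell$ if $z$ is not contested. A covariate step replaces $x$ by $x-b_z$ and leaves $\delta$ unchanged. A treatment step replaces $x$ by $x/(1-b_z)$ and increases $\delta$.

Let $\omega(\delta)=\sum_z|s_z(\delta)-s_z(0+)|$. Since $\ell/L\to0$, Lemma 6.1 shows that for large $n$ and all $\delta\le\delta'\le\ell/(\varepsilon L)$,
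$$\omega(\delta')\le\varepsilon,\qquad |s_z(\delta')-s_z(\delta)|\le\omega(\delta')-\omega(\delta).\tag{6}$$

*Upper bound.* Both targets are bounded on $\mathcal P$, so we may suppose that $s_*>2\varepsilon>0$. Take $x_0=s_*-\varepsilon$. The doctor stops as soon as $I<\varepsilon L$. Before that, she pushes an edge attaining $p_z$ if $z$ is slow or contested, and she waits otherwise. We claim that until she stops,
$$x\le s_z(\delta)-\varepsilon+\omega(\delta).\tag{7}$$

This holds at the start. While it holds we have $0<x\le s_z\le1$. Hence $J\ge0$ and $m\ge\varepsilon L$, so (6) applies. In a slow state $s_z>0$ implies $p_z>0$, so there is an edge to push.

After a covariate step to $w$, (5) gives $s_z-b_z\le q_z\le s_w$, so (7) persists. At a treatment step to $w$ we have $s_z=s_w(1-b_z)$. Since $\varepsilon-\omega(\delta)\ge0$, the new share is at most $s_w(\delta)-\varepsilon+\omega(\delta)\le1$. So $J$ remains nonnegative and $I$ is unchanged. The new value $\delta'$ is therefore at most $\ell/(\varepsilon L)$, and (6) gives (7) at $\delta'$. This proves the claim.

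Each treatment step lowers $m$ by at least $\ell$, and each covariate step lowers $I$ by at least $\ell$. So plays have at most $k=2L/\ell+1$ edges. With our choice of $\ell$,
$$(k+1)e^{-\ell}\to0\qquad\text{and}\qquad\Xi=n^{o(1)}.$$
A stop can only follow a covariate step, which raises $J$. Thus $J\ge0$ for all plays. Lemma 5.1(a) applies with $I_*=(s_*-2\varepsilon)L$ and $J_*=(1-s_*+\varepsilon)L$. Since $n=e^{(1+s_*)L}$, it gives
$$R_n\le n^{o(1)}e^{-(s_*-2\varepsilon)L}.$$

*Lower bound.* If $s_*=1$, use the last statement of Lemma 4.2. Otherwise suppose that $2\varepsilon<1-s_*$, and take $x_0=s_*+\varepsilon$. Nature stops as soon as $J<\varepsilon L$. Before that, it pushes an edge attaining $q_z$ if $z$ is fast or contested, and it waits otherwise. We claim that until it stops,
$$x\ge s_z(\delta)+\varepsilon-\omega(\delta).\tag{8}$$

This holds at the start. While it holds we have $0\le s_z\le x<1$. Hence $I\ge0$ and $m\ge\varepsilon L$. In a fast state $s_z<1$ implies $s_z=q_z+b_z$ and $q_z<1$, so there is an edge to push.

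At a covariate step to $w$ we have $s_w=s_z-b_z$, so (8) persists. After a treatment step to $w$, (5) shows that the new share is at least $s_w(\delta)+\varepsilon-\omega(\delta)$. This step leaves $I$ unchanged. Unless nature stops, we still have $m\ge\varepsilon L$, and (6) gives (8) at the new value of $\delta$.

Thus $I\ge0$ for all plays, and their length is bounded as before. Lemma 5.1(b) applies with $I_*=(s_*+\varepsilon)L$ and $J_*=(1-s_*-2\varepsilon)L$. It gives
$$R_n\ge n^{-o(1)}e^{-(s_*+\varepsilon)L}.$$
Since $e^{-s_*L}=n^{-\gamma}$, letting $\varepsilon\downarrow0$ in both bounds completes the proof. ∎

**Example 6.3** (Prophylaxis with tapering). In Example 3.4, suppose that an infection in state $1$ raises the dose, which the doctor then lowers in two steps. This adds slow states $2$ and $3$, a covariate edge $1\to3$, and treatment edges $3\to2$ and $2\to1$.

If state $1$ is contested and $s_0<1$, the equations (4) read
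$$s_0=s_1+\delta,\qquad s_2=(1-\delta)s_1,\qquad s_3=(1-\delta)^2s_1,\qquad s_1=\frac{s_0(1+s_3)}{1+s_0}.$$
Given the first three, the last is equivalent to $(2-\delta)s_0s_1=1$. For small $\delta$ the positive solution has $s_0<1$ and $(s_0-s_3)/(1+s_0)=\delta/s_0>\delta$, so it is the solution of (4). Hence $s_*=1/\sqrt2$ and
$$R_n=n^{-(\sqrt2-1)+o(1)}.$$
This holds for every $\mu>0$, however rare the infections are.

## 7. Every algebraic exponent occurs

**Theorem 7.1.** *A number is the exponent of some diagram if and only if it is algebraic and lies in $[0,1/2]$. Two speeds suffice.*

We build diagrams from blocks. A *block* is an acyclic diagram with an entrance and an exit, where the exit has no outgoing edges. Given a value $s$ at the exit, the equations (4) at the other states determine the value at the entrance, continuously in $s$.

Write $\xi=s/(1+s)$, and fix a compact interval $\mathcal I\subset(0,1/2)$. A block *realizes* a polynomial $g$ with integer coefficients if its entrance value is
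$$s+\delta(1+s)g(\xi)+O(\delta^2),$$
uniformly for $\xi$ in a neighborhood of $\mathcal I$. Let $\mathcal G$ be the set of realized polynomials.

**Lemma 7.2.**

(a) *$\mathcal G$ contains $1-\xi$ and $-\xi$ and is closed under addition.*

(b) *For every $d\ge2$, $\mathcal G$ contains polynomials of degree $d$ with leading coefficients of either sign.*

(c) *If $g\in\mathcal G$ has a simple zero $\gamma\in\mathcal I$, then $\gamma$ is an exponent.*

**Proof.** (a) A fast state with a single covariate edge to the exit has value $s+\delta$, so it realizes $1-\xi$. A slow state with a single treatment edge to the exit has value $s(1-\delta)$, so it realizes $-\xi$. Putting blocks in series adds their polynomials. The block that consists of the exit alone realizes $0$.

(b) Take blocks realizing $g_1$ and $g_2$, with $g_1-g_2>1$ on $\mathcal I$, and identify their exits. Add a slow entrance with a treatment edge to the first block and a covariate edge to the second. At this entrance
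$$\frac{p-q}{1+p}=\delta(g_1-g_2)+O(\delta^2).$$
So for small $\delta$ it is contested and has value $q+(p-q)/(1+p)$. The new block therefore realizes $(1-\xi)g_1+\xi g_2$.

Now let $g\in\mathcal G$. For a large integer $M$ we have $g+M(1-\xi)>1$ and $g-M\xi<-1$ on $\mathcal I$. Taking one of $g_1,g_2$ equal to $0$ shows that $\mathcal G$ contains
$$(1-\xi)\{g+M(1-\xi)\}\qquad\text{and}\qquad\xi\{g-M\xi\}.$$
If $g=-\xi$ or $\deg g\ge2$, these have degree $\deg g+1$ and leading coefficients of opposite signs. Part (b) follows by induction.

(c) Identify the exit of the block with its entrance, and make this the initial state. Since $g$ changes sign at $\gamma$, the intermediate value theorem gives fixed points of the map from exit value to entrance value, with $\xi\to\gamma$ as $\delta\downarrow0$. These yield solutions of (4), which are unique by Lemma 6.1. ∎

**Proof of Theorem 7.1.** Necessity follows from Lemma 6.1. Only the division into fast and slow states matters, so two speeds suffice. A single slow state has exponent $0$, and a single fast state has exponent $1/2$. A rational number $i/(i+j)$ with $0<i<j$ is an exponent by Lemma 7.2, applied to $i(1-\xi)-j\xi$.

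For irrational numbers we need one more operation. Take disjoint diagrams with exponents $\gamma'>\gamma''$. Add a slow initial state with a treatment edge to the first and a covariate edge to the second. For small $\delta$ this state is contested and has value $p(1+q)/(1+p)$. So the exponent $\gamma$ of the new diagram satisfies
$$\frac1\gamma=1+\frac{1-\gamma''}{\gamma'}.\tag{9}$$

Let $\gamma_0\in(0,1/2)$ be algebraic of degree $d\ge2$, and choose $\mathcal I$ with $\gamma_0$ in its interior. We first use (9) to reduce to a number whose other conjugates are very large.

Given $\gamma_k$ in the interior of $\mathcal I$, choose rationals $a_k<\gamma_k<a_k'$ in $\mathcal I$ and put
$$\gamma_{k+1}=\frac{(1-a_k)\gamma_k}{1-\gamma_k},\qquad \tilde\gamma_k=1-a_k'\Big(\frac1{\gamma_k}-1\Big).$$
Take the rationals so close to $\gamma_k$ that both new numbers lie in the interior of $\mathcal I$. Then $\gamma_{k+1}>a_k$ and $a_k'>\tilde\gamma_k$. Applying (9) to either pair gives $\gamma_k$. It therefore suffices to show that one $\tilde\gamma_k$ is an exponent.

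All $\gamma_k$ and $\tilde\gamma_k$ generate the field $\mathbb Q(\gamma_0)$. Let $\sigma$ be an embedding of this field in $\mathbb C$ other than the inclusion. The nonzero number $1/\sigma(\gamma_k)-1/\gamma_k$ is multiplied by $1/(1-a_k)$ when $k$ increases by one. These factors are at least $1/(1-\min\mathcal I)>1$. Hence $|1/\sigma(\gamma_k)|\to\infty$, and so $|\sigma(\tilde\gamma_k)|\to\infty$.

The minimal polynomial of $\tilde\gamma_k$ is proportional to
$$(\tilde\gamma_k-\xi)\prod_\sigma\Big(1-\frac{\xi}{\sigma(\tilde\gamma_k)}\Big).$$
For large $k$, normalize it to have linear coefficient $-1$. This gives a rational polynomial $f_k$ of degree $d$ whose coefficients differ from those of $\tilde\gamma_k-\xi$ by $o(1)$.

Fix polynomials as in Lemma 7.2(b) for the degrees $2,\dots,d$. Working down from degree $d$, remove the nonlinear terms of $f_k$ by subtracting nonnegative rational multiples of these polynomials. All the multipliers are $o(1)$. What remains is
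$$(\tilde\gamma_k+o(1))(1-\xi)+(1-\tilde\gamma_k+o(1))(-\xi),$$
and for large $k$ both coefficients are positive rationals. By Lemma 7.2(a), a positive integer multiple of $f_k$ lies in $\mathcal G$. Its zero $\tilde\gamma_k$ is simple, so Lemma 7.2(c) completes the proof. ∎

## 8. Consistency without a polynomial rate

In Example 3.4, suppose that an infection during prophylaxis makes the prophylaxis permanent. This adds a covariate edge from state $1$ to a slow state $2$ with no outgoing edges.

**Theorem 8.1.** *For this diagram, in the model of Section 3,*
$$R_n=\exp\big\{-(1+o(1))\sqrt{\log n\,\log\log n}\big\}.$$

**Proof.** Take $\ell=\frac12\log\log n$ and a positive integer $h$. Both players bid $\ell$ in state $0$, where nature pushes and the doctor waits. At the $i$th visit to state $1$, for $i<h$, each pushes its own edge with bid $(h-i)\ell$. Both stop at the $h$th visit. In state $2$ the doctor stops and nature waits.

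Plays have at most $2h$ edges. Every play has $\operatorname{nat}\le h\ell$, with equality on reaching state $2$ or the $h$th visit. Every play has $\operatorname{doc}\le\ell h(h-1)/2$, with equality at the $h$th visit. So we can take $I_*=h\ell$ in both parts of Lemma 5.1, with $J_*=\ell h^2/2$ in (a) and $J_*=\ell h(h-3)/2$ in (b).

Choose $h=\lfloor(1\mp\varepsilon)\sqrt{2\log n/\ell}\rfloor$, with the minus sign in (a) and the plus sign in (b). Then $he^{-\ell}\to0$, $\log\Xi=O(\sqrt{\log n})$ and
$$I_*=(1\mp\varepsilon+o(1))\sqrt{\log n\,\log\log n}.$$
In (a), $e^{J_*}/n$ is at most a negative power of $n$. In (b), it exceeds $1$ for large $n$. In both cases the term $e^{-I_*}$ determines the bound. Let $\varepsilon\downarrow0$. ∎

## 9. How far root-$n$ estimation extends

We return to the two states of Example 3.4, with a constant treatment intensity $\lambda$. Here $\gamma=1/2$, and the question is whether the factor $n^{o(1)}$ can be removed. Define $\tau_0,\tau_1>0$ by $\tau_0+\tau_1=\tau$ and $r(0)\tau_0+r(1)\tau_1=u$. Put
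$$\kappa=\frac{\mu\tau_0}{\lambda\tau_1},\qquad u^*=\tau\,\frac{\lambda r(0)+\mu r(1)}{\lambda+\mu}.$$
Then $\kappa<1$ if and only if $u<u^*$. The time $u^*$ lies strictly between the artificial censoring time $\tau r(1)$ and the largest possible value $\tau r(0)$ of $C$.

**Theorem 9.1.** *Consider this diagram in the model of Section 3, with $\tau r(1)<u<\tau r(0)$. If $u<u^*$, then $R_n$ is of exact order $n^{-1/2}$. If $u>u^*$, then*
$$R_n=n^{-1/2}\exp\Big\{\Big(\frac{\log\kappa}4+o(1)\Big)\frac{\log n}{\log\log n}\Big\}.$$

**Proof.** Let $T_0(t)$ and $T_1(t)$ be the times spent in the two states until $t$, and let $K_t$ be the number of covariate steps. Then $C\ge u$ if and only if $T_0(\tau)\ge\tau_0$.

*Upper bound.* Take $w\in(0,1]$ with $w\kappa<1$. Choose $\nu>0$ so large that $a=w\mu(\nu+1)/(\lambda\nu)$ is less than $\tau_1/\tau_0$. Put
$$d(t)=\tau_1-T_1(t)-a(\tau_0-T_0(t)),$$
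so that $d(0)>0$. Reweight by giving the treatment edge the intensity $(\nu+1)/d(t)$. In state $1$, $d$ falls at unit speed, and the cumulative intensity diverges as $d\downarrow0$. Hence $d$ stays positive under $Q$. Since $d(\tau)=(1+a)(T_0(\tau)-\tau_0)$, we get $Q(C<u)=0$.

To bound the weights, define
$$\Phi_t=W_t\,e^{-\lambda T_1(t)}w^{K_t}d(t)^{-\nu}\times\begin{cases}1,&Z(t)=0,\\ (\nu+1)/(\lambda d(t)),&Z(t)=1.\end{cases}$$
In state $1$, (1) shows that $\log W_t$ has derivative $\lambda-(\nu+1)/d$. So $\Phi$ is constant there. At a treatment step $W$ is multiplied by $(\nu+1)/(\lambda d)$, so $\Phi$ does not jump.

In state $0$, $\log\Phi$ has derivative $-\nu a/d$. A covariate step, whose intensity is at most $\mu$, multiplies $\Phi$ by $w(\nu+1)/(\lambda d)=\nu a/(\mu d)$. The drift of $\Phi$ is therefore nonpositive. So $\Phi$ is a nonnegative local supermartingale under $Q$, and hence a supermartingale. Since $d$ is bounded above,
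$$E_Q[W_Sw^{K_S}]\le c\qquad\text{for every stopping time } S\le\tau.$$

If $\kappa<1$, take $w=1$. Lemma 4.1 then gives $R_n\le cn^{-1/2}$.

If $\kappa>1$, return to the intensity $\lambda$ after the $k$th covariate step. Then $Q(C<u)\le(\mu\tau)^k/k!$ and $E_QW_\tau\le cw^{-k}$. For $k=\lceil(1+\varepsilon)\log n/(2\log\log n)\rceil$ the first bound is $o(n^{-1/2})$, so $R_n\le cn^{-1/2}w^{-k/2}$. Let $\varepsilon\downarrow0$ and $w\uparrow1/\kappa$.

*Lower bound.* For $\kappa<1$ use the last statement of Lemma 4.2. Suppose that $\kappa>1$. Take $\mu_0$ and $u_0$ slightly below $\mu$ and $u$, and let $\tau_0',\tau_1',\kappa'$ be the corresponding constants.

Under $P_0$ the path can be built from two independent Poisson processes. The first has rate $\mu_0$ and runs on the clock $T_0$. The second has rate $\lambda$ and runs on the clock $T_1$. Condition the first to have exactly $k$ points in $[0,\tau_0']$, an event of probability
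$$\chi_k=e^{-\mu_0\tau_0'}(\mu_0\tau_0')^k/k!.$$
The treatment intensity remains $\lambda$. So this is a covariate reweighting $Q$, and $\Lambda_\tau\le1/\chi_k$.

If $C\ge u_0$, then $T_0(\tau)\ge\tau_0'$ and $T_1(\tau)\le\tau_1'$. So all $k$ covariate steps have occurred, and each has been followed by a return to state $0$. This requires at least $k$ points of the second process in $[0,\tau_1']$. Hence
$$E_Q[\Lambda_\tau1_{\{C\ge u_0\}}]\le\frac{(\lambda\tau_1')^k}{k!\,\chi_k}\le e^{\mu\tau}(\kappa')^{-k}.$$
For $k=\lfloor(1-\varepsilon)\log n/(2\log\log n)\rfloor$ we have $\chi_k=n^{-(1-\varepsilon)/2+o(1)}$. Lemma 4.2 gives $R_n\ge c(\log n)^{-2}n^{-1/2}(\kappa')^{k/2}$ for large $n$. Let $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$. ∎

## 10. Discussion and extensions

The lower bounds apply to every estimator, so they cannot be avoided by augmented, doubly robust or signed weights. They also hold in every larger model, for example one with unknown speeds or a parametric model for the treatment intensities. The upper bounds have been proved only for known speeds and treatment intensities.

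For $\psi$, the results concern the worst case over laws that may have few deaths long before $u$. If the medians are known to lie below $\tau\min_zr(z)$, then $u$ can be chosen so that all states are fast, and artificial censoring gives the rate $n^{-1/2}$.

For $F_0(u)$, early deaths do not help. In Lemma 4.2, take $u_0>v_0$ and any fixed density $f_0$ that satisfies Assumption 3.3 and gives mass to both $(u_0,u)$ and $(u,\infty)$. Let $h$ vanish on $(0,u_0]$ and be constant on each of these two intervals, so that it moves mass of order $\rho$ from the second to the first. The proof is otherwise unchanged.

The $o(1)$ terms decrease slowly, so the intensities will matter at realistic sample sizes even though they do not affect $\gamma$. Theorem 9.1 shows that they can decide whether exact root-$n$ estimation is possible. We have not found the corresponding condition for general diagrams with $\gamma=1/2$. The boundary cases, where $u=u^*$ or $u/\tau$ equals a speed, also remain open.

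## Appendix: Some theory about the threshold equations

**Proof of Lemma 6.1.** The right-hand side of (4) is a continuous map of the unit cube into itself. So a solution exists by Brouwer's theorem.

Every solution satisfies
$$s_z\ge\min\{p_z(1-b),\,q_z+b\}\qquad\text{for all } b\ge\delta.\tag{10}$$
For $b\ge b_z$ this follows from (5). If $\delta\le b<b_z$, then $z$ is contested and $s_z=q_z+b_z$.

Suppose that $s$ and $s'$ are solutions with $\Delta=\max_z(s_z'-s_z)>0$. Among the states attaining this maximum, choose $z$ with $s_z$ smallest. Put $b=b_z'$, where primes refer to $s'$. We claim that $s_z\ge q_z+b$.

If $z$ is slow, or is contested for $s'$, then $s_z'=p_z'(1-b)$. Since $p_z\ge p_z'-\Delta$,
$$p_z(1-b)\ge s_z'-\Delta(1-b)>s_z,$$
and the claim follows from (10). Otherwise $z$ is fast and $b=\delta$. Since $s_z<s_z'\le1$, we have $s_z=q_z+b_z\ge q_z+b$.

The claim implies $q_z<s_z\le1$. So there is a covariate edge $z\to w$ with $s_w=q_z\le s_z-b$. By (5), $s_w'\ge q_z'\ge s_z'-b$. Thus $s_w'-s_w\ge\Delta$ and $s_w<s_z$, which contradicts the choice of $z$. This proves uniqueness.

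Finally we use two facts from real algebraic geometry [Bochnak, Coste and Roy (1998)]. By the Tarski–Seidenberg theorem, a set defined by a first-order formula in polynomial inequalities with rational coefficients can be defined by such a formula without quantifiers. Also, a function of one variable whose graph is such a set is piecewise monotone, with finitely many pieces.

The graph of $\delta\mapsto s_z(\delta)$ is such a set, so $s_z$ is monotone near $0$ and has a limit there. The one-point set $\{s_z(0+)\}$ is such a set as well. Its element is therefore a zero of a nonzero polynomial with rational coefficients. ∎
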